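\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\tw}{\widetilde{\mathbf{w}}}
\newcommand{\ow}{\overline{\mathbf{w}}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bga}{\boldsymbol{\gamma}}
\newcommand{\hJ}{\widehat{J}}
\newcommand{\tJ}{\widetilde{J}}
\newcommand{\JP}{J_{\mathcal{P}}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
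\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Rad}{\mathrm{Rad}}

\begin{document}

\title{A Short Proof of the Generalization Bound for Distributed Learning with Local Randomization and ADMM Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Ishii, Du, Cheng and Chen bounded the generalization error of a distributed ADMM scheme in which the labels, the objective functions and the exchanged messages are all randomized. Their proof depends on a linear convergence theorem for ADMM with erroneous updates. In this paper, we give a direct proof that uses no ADMM convergence theorem. It consists of one completed square, one telescoping sum and one standard concentration step. It holds for every graph, penalty parameter and noise decay rate. Read literally, the original statement is false: two of its constants are defined in one way and used in another, and we give a counterexample for each. With these constants as they are used in the original proof, we obtain the original inequality with two terms deleted and the statistical term halved. For arbitrary objective noise, we obtain the correct noise term up to a factor of two.
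\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{private} learning algorithm pays for its noise with a loss of accuracy, and a generalization bound states how large this loss can be. Wang et al.\ \cite{wang} considered a network of servers that train a classifier by the alternating direction method of multipliers (ADMM) under three perturbations. Users flip their labels at random, each server adds a random linear term to its objective, and each message carries Gaussian noise. The main result, \cite[Theorem~1]{wang}, bounds the excess generalization error of the time-averaged classifiers.

Most of the complexity of its proof comes from the linear term. After the perturbed objective has been bounded, there remains the inner product of the objective noise with the distance from the iterates to the optimum. This distance is controlled by the linear convergence theorem of Li et al.\ \cite{li}. That theorem requires a spectral condition on the graph, a prescribed penalty parameter and several auxiliary constants.

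We show that the distance need not be estimated at all. The usual telescoping argument for ADMM bounds a gradient inner product, which by strong convexity exceeds the objective gap by a multiple of the squared distance. If this square is kept, it absorbs the linear term at each iteration.

This paper makes three contributions:
\begin{enumerate}
\item We prove a generalization bound directly from the update rule (Theorem~\ref{thm}). Beyond elementary convexity, the proof uses only symmetrization, contraction and McDiarmid's inequality.
\item We deduce the inequality of \cite{wang}, with its constants, from the premises used in the original proof (Corollary~\ref{cor}).
\item We show that the literal statement cannot be proved, since it fails with the printed definition of either the noise bound $R$ or the Lipschitz constant $c_2$ (Proposition~\ref{prop}).
\end{enumerate}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} describes the scheme and the original bound. Section~\ref{sec:analysis} contains the proof and a comparison, and Section~\ref{sec:concl} concludes.

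\section{Related Works}\label{sec:related}
The distributed ADMM considered here is that of Shi et al.\ \cite{shi}. Ergodic $O(1/t)$ rates obtained by telescoping a quadratic potential go back at least to He and Yuan \cite{he}, and our potential has the form used by Makhdoumi and Ozdaglar \cite[Proposition~2]{mak}. Li et al.\ \cite{li} and Ding et al.\ \cite{ding} extended this analysis to noisy messages, carrying the error terms through the one-step inequality. We instead treat an iteration as an exact step followed by a centered displacement. This viewpoint is that of the noisy fixed-point iterations of Cyffers et al.\ \cite{cyffers}.

Objective perturbation is due to Chaudhuri et al.\ \cite{chaudhuri}. For the exact minimizer, it is standard to bound its cost through strong convexity \cite{chaudhuri,kifer}. Watkins and Arora \cite{watkins} treat finitely many steps of centralized gradient descent by means of its geometric convergence.

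The modified loss, its convexity under a symmetry condition, and a Rademacher bound for it appear in Natarajan et al.\ \cite{natarajan}. Our concentration step is the standard one \cite{bartlett,ssbd}, applied to the sum over all servers.

Thus the individual tools are known. Our contribution is to combine them so that linear convergence is no longer needed. We know of no proof of \cite[Theorem~1]{wang} other than the original one.

\section{Preliminaries and Problem Statement}\label{sec:prelim}
\subsection{System Setting}
There are $n\ge2$ servers on a connected undirected graph. Server $i$ has neighbor set $\mathcal N_i$ and degree $N_i$. A vector without a server index is stacked, as in $\bw=(\bw_1,\dots,\bw_n)\in\mathbb R^{nd}$. The signless and signed Laplacians are given by $(L_\pm\bw)_i=\sum_{l\in\mathcal N_i}(\bw_i\pm\bw_l)$. Both are positive semidefinite, $L_-$ vanishes on vectors with equal blocks, and
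\begin{equation}\label{eq:deg}
L_++L_-=2\,\mathrm{diag}(N_1I_d,\dots,N_nI_d).
\end{equation}
We write $\|\cdot\|$ for the Euclidean norm, $\langle\bp,\bq\rangle_L:=\bp^\T L\bq$, $\|\bp\|_L^2:=\langle\bp,\bp\rangle_L$ and $Q:=(L_-/2)^{1/2}$.

Server $i$ has $m_i$ users. Their samples $(\bx_{i,j},y_{i,j})\in\mathcal X\times\{-1,1\}$, with $\mathcal X\subseteq\mathbb R^d$, are drawn independently from a distribution $\mathcal P$. For a loss $\ell$, a regularizer $N$ and $a>0$, define
\[
\JP(\bw):=\E_{(\bx,y)\sim\mathcal P}\,\ell(y,\bw^\T\bx)+\frac anN(\bw),\qquad
\Delta\JP(\bw):=\JP(\bw)-\JP(\bw^\star),
\]
where $\bw^\star$ minimizes $\JP$ over a bounded class $\cW\subset\mathbb R^d$. The servers optimize over a closed convex set $\cD\supseteq\cW$. The updates in \cite{wang} correspond to $\cD=\mathbb R^d$.

\begin{assumption}\label{as:loss}
For $\bx\in\mathcal X$ and $y=\pm1$, the map $\bw\mapsto\ell(y,\bw^\T\bx)$ is convex and twice differentiable on $\cD$, with a Hessian that does not depend on $y$. For all $\bw,\bv\in\cW$,
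\begin{equation}\label{eq:lip}
|\ell(y,\bw^\T\bx)|\le c_1,\qquad
|\ell(y,\bw^\T\bx)-\ell(y,\bv^\T\bx)|\le c_2\,|\bw^\T\bx-\bv^\T\bx|.
\end{equation}
\end{assumption}

\begin{assumption}\label{as:reg}
The regularizer $N$ is differentiable and $\kappa$-strongly convex on $\cD$, with $\kappa>0$. We put $\hat\kappa:=a\kappa$.
\end{assumption}

\subsection{Privacy-Preserving Framework}
\textbf{Phase 1}. Fix $\epsilon>0$ and let $K:=(e^\epsilon+1)/(e^\epsilon-1)$. Each label is flipped independently with probability $1/(1+e^\epsilon)$, which gives the reported label $y'_{i,j}$. The servers use the modified loss and objectives
\[
\hat\ell(y,z):=\frac{e^\epsilon\ell(y,z)-\ell(-y,z)}{e^\epsilon-1},\qquad
\hJ_i(\bw_i):=\frac1{m_i}\sum_{j=1}^{m_i}\hat\ell(y'_{i,j},\bw_i^\T\bx_{i,j})+\frac anN(\bw_i).
\]

\textbf{Phase 2}. Server $i$ draws $\bet_i\in\mathbb R^d$ once and sets $\tJ_i(\bw_i):=\hJ_i(\bw_i)+\frac1n\bet_i^\T\bw_i$. We write $\hJ(\bw):=\sum_i\hJ_i(\bw_i)$ and $\tJ(\bw):=\sum_i\tJ_i(\bw_i)$. For a penalty $\beta>0$, iteration $k\ge1$ is
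\begin{align}
\bw_i(k)&=\arg\min_{\bw_i\in\cD}\Big\{\tJ_i(\bw_i)+\bga_i(k-1)^\T\bw_i
+\beta\sum_{l\in\mathcal N_i}\Big\|\bw_i-\frac{\tw_i(k-1)+\tw_l(k-1)}2\Big\|^2\Big\},\label{eq:primal}\\
\tw(k)&=\bw(k)+\bth(k),\qquad \bga(k)=\bga(k-1)+\beta L_-\tw(k).\label{eq:dual}
\end{align}
Here $\bth_i(k)\sim\mathcal N(0,\rho^{k-1}V_i^2I_d)$ with $0<\rho<1$, and $\bth(k)$ is independent of everything generated before it. The symbol $\E_\theta$ denotes expectation over these noises alone. The output is $\ow(t):=\frac1t\sum_{k=1}^t\bw(k)$.

The iteration starts from $\tw(0)=\bw(0)$ and $\bga(0)=\beta L_-\bs(0)$ for some vector $\bs(0)$. Let $\tw_{\rm opt}$ minimize $\sum_i\tJ_i$ over a common argument in $\cD$, and put
\[
\bu:=(\tw_{\rm opt},\dots,\tw_{\rm opt}),\qquad
H_3:=\tfrac12\|\bs(0)\|_{L_-}^2+\tfrac12\|\bw(0)-\bu\|_{L_+}^2 .
\]
In \cite{wang} the initial dual variable is encoded by $\mathbf r(0)=Q\bw(0)$. This is the case $\bs(0)=\bw(0)$, in which our $H_3$ equals theirs. The other usual choice, $\bga(0)=0$, is the case $\bs(0)=0$ and can only decrease $H_3$.

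As in \cite{wang}, the trained classifiers are taken to lie in $\cW$. This is automatic if $\cW$ is closed and convex and $\cD=\cW$. For $\cD=\mathbb R^d$ it is a real restriction, since Gaussian noise is unbounded. Remark~\ref{rem} gives a bound without it.

\subsection{The Original Bound}
Let $\sigma_{\max}$ and $\sigma_{\min}$ denote the largest and smallest nonzero eigenvalues, and let $S:=\sum_idV_i^2$. Theorem~1 of \cite{wang} asserts that, with probability at least $1-\delta$,
\begin{equation}\label{eq:orig}
\begin{split}
\E_\theta\sum_{i=1}^n\Delta\JP(\ow_i(t))\le{}&
\frac1{2t}\frac C{1-C}\Big(H_1+\frac{\rho H_2S}{C-\rho}\Big)+\frac n2R^2
+\frac\beta t\Big[H_3+\Big(\frac{\sigma_{\max}^2(L_+)}{2\sigma_{\max}^2(L_-)}+2\sigma_{\max}^2(Q)\Big)\frac S{1-\rho}\Big]\\
&+\frac{R^2}{n\hat\kappa}
+4K\sum_{i=1}^n\Big(c_2\Rad_i(\cW)+2c_1\sqrt{\frac{2\ln(4/\delta)}{m_i}}\Big).
\end{split}
\end{equation}
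Here $R$ bounds the objective noise, and $\Rad_i(\cW):=\frac1{m_i}\E_\nu\sup_{\bw\in\cW}\sum_j\nu_j\bw^\T\bx_{i,j}$, where the $\nu_j$ are independent uniform signs.

The theorem has further hypotheses. The Hessians of the loss and of $N$ are bounded by $c_3$ and $\varrho$, and for some $b\in(0,1)$ and $\lambda_1>1$,
\begin{equation}\label{eq:spec}
(1-b)(1+\varphi)>\chi,\quad\text{where}\quad
\chi:=\frac{\sigma_{\max}^2(L_+)}{\sigma_{\min}^2(L_+)},\quad
\varphi:=\frac{\lambda_1-1}{\lambda_1}\cdot\frac{2\hat\kappa\,\sigma_{\min}^2(Q)}{(nc_3+a\varrho)^2+2\hat\kappa\chi}.
\end{equation}
The penalty $\beta>0$ and the constants $C\in(0,1)$ and $H_2>0$ are then prescribed in terms of the graph, $\hat\kappa$, $nc_3+a\varrho$ and auxiliary parameters. It is also required that $\rho<C$. The constant $H_1\ge0$ measures the initial error and depends on neither $t$ nor the $V_i$. We will not need the formulas for these constants.

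\textbf{The constants $R$ and $c_2$}. In \cite{wang}, $R$ is defined by $\|\bet_i\|_\infty\le R$. The proof there uses instead that $\|\bet\|^2\le nR^2$ and that $\hJ$ is $\hat\kappa$-strongly convex in the stacked variable. The definitions guarantee only $ndR^2$ and $\hat\kappa/n$. Similarly, $c_2$ is introduced as a bound on $|\partial\ell/\partial\bw|$, but it is used in the contraction lemma in the sense of (\ref{eq:lip}). We adopt (\ref{eq:lip}), and we keep $\|\bet\|$ and the modulus of convexity explicit.

\section{Performance Analysis}\label{sec:analysis}
\subsection{Modified Loss Function and Standard Inequalities}
\begin{lemma}\label{lem}
Given a sample $(\bx,y)$, its reported label satisfies $\E_{y'}\hat\ell(y',z)=\ell(y,z)$. The loss $\hat\ell$ satisfies (\ref{eq:lip}) with constants $Kc_1$ and $Kc_2$. Each $\hJ_i$ is $(\hat\kappa/n)$-strongly convex on $\cD$.
\end{lemma}
Appendix~\ref{app:lem} contains the short verification.

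We use three textbook facts. For a bounded set $A\subset\mathbb R^m$, let $\mathfrak R(A):=\frac1m\E_\nu\sup_{\alpha\in A}\sum_j\nu_j\alpha_j$.
\begin{itemize}
\item \emph{Symmetrization} \cite[Lemma~26.2]{ssbd}. For i.i.d.\ $z_1,\dots,z_m$ and a uniformly bounded class $\mathcal F$,
\[
\E\sup_{f\in\mathcal F}\Big(\E f(z_1)-\frac1m\sum_jf(z_j)\Big)\le2\,\E\,\mathfrak R\big(\{(f(z_j))_j:f\in\mathcal F\}\big).
\]
\item \emph{Contraction} \cite[Lemma~26.9]{ssbd}. If $\phi_1,\dots,\phi_m$ are $c$-Lipschitz, then $\mathfrak R(\{(\phi_j(\alpha_j))_j:\alpha\in A\})\le c\,\mathfrak R(A)$.
\item \emph{McDiarmid's inequality} \cite[Theorem~6.2]{blm}. Let $Z$ be a function of independent variables that changes by at most $b_h$ when the $h$th variable is replaced. Then $Z\le\E Z+(\frac12\ln(1/\delta)\sum_hb_h^2)^{1/2}$ with probability at least $1-\delta$.
\end{itemize}

\subsection{Generalization Error Analysis}
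\begin{theorem}\label{thm}
Let Assumptions~\ref{as:loss} and~\ref{as:reg} hold, and let $\beta,\epsilon>0$ and $\rho,\delta\in(0,1)$ be arbitrary. Let $\hJ$ be $\mu$-strongly convex on $\cD^n$; by Lemma~\ref{lem}, one can always take $\mu=\hat\kappa/n$. With probability at least $1-\delta$ over the reported data, the following holds for all $\bet$ and $t\ge1$ such that $\ow(t)\in\cW^n$ almost surely:
\begin{equation}\label{eq:main}
\E_\theta\sum_{i=1}^n\Delta\JP(\ow_i(t))\le
\frac\beta t\Big[H_3+\frac{\sum_iN_i\,dV_i^2}{1-\rho}\Big]+\frac{\|\bet\|^2}{n^2\mu}+\Gamma,
\end{equation}
where
\[
\Gamma:=2Kc_2\sum_{i=1}^n\Rad_i(\cW)+4Kc_1\sqrt{2\ln(1/\delta)\sum_{i=1}^n\frac1{m_i}} .
\]
\end{theorem}

\begin{proof}
Let $\bv:=(\bw^\star,\dots,\bw^\star)$ and $g_k:=\langle\nabla\tJ(\bw(k)),\bw(k)-\bu\rangle$. We treat the three perturbations in turn.

\emph{Step 1: Objective noise.} For $\bp,\bq\in\cD^n$, strong convexity and completing the square give
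\begin{align*}
\hJ(\bp)-\hJ(\bq)
&\le\langle\nabla\tJ(\bp),\bp-\bq\rangle-\frac1n\langle\bet,\bp-\bq\rangle-\frac\mu2\|\bp-\bq\|^2\\
&\le\langle\nabla\tJ(\bp),\bp-\bq\rangle+\frac{\|\bet\|^2}{2n^2\mu}.
\end{align*}
Add the cases $(\bp,\bq)=(\bw(k),\bu)$ and $(\bp,\bq)=(\bu,\bv)$. The optimality of $\tw_{\rm opt}$ gives $\langle\nabla\tJ(\bu),\bu-\bv\rangle\le0$. Averaging over $k$ and applying Jensen's inequality, we obtain
\begin{equation}\label{eq:s1}
\hJ(\ow(t))-\hJ(\bv)\le\frac1t\sum_{k=1}^tg_k+\frac{\|\bet\|^2}{n^2\mu}.
\end{equation}

\emph{Step 2: Message noise.} Put $\bs(k):=\bs(k-1)+\tw(k)$, so that $\bga(k)=\beta L_-\bs(k)$. Define
\[
\Phi(\bp,\bq):=\tfrac12\|\bp\|_{L_-}^2+\tfrac12\|\bq-\bu\|_{L_+}^2,\qquad\Phi_k:=\Phi(\bs(k),\tw(k)).
\]
Then $\Phi_0=H_3$. Each $\Phi_k$ is integrable, because the proximal step (\ref{eq:primal}) is Lipschitz in the previous state.

Fix $k$, and write $\bs=\bs(k-1)$, $\tw=\tw(k-1)$ and $\bw=\bw(k)$. By (\ref{eq:deg}), the stacked gradient at $\bw$ of the functions minimized in (\ref{eq:primal}) is
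\[
\nabla\tJ(\bw)+\beta L_-(\bs+\bw)+\beta L_+(\bw-\tw).
\]
By optimality, its inner product with $\bw-\bu$ is at most zero. Since $L_-\bu=0$, it follows that
\begin{equation}\label{eq:step}
g_k\le-\beta\langle\bs+\bw,\bw\rangle_{L_-}-\beta\langle\bw-\bu,\bw-\tw\rangle_{L_+}
\le\beta\big[\Phi_{k-1}-\Phi(\bs+\bw,\bw)\big].
\end{equation}
The second inequality applies $\langle\bp,\bp-\bq\rangle_L\ge\frac12\|\bp\|_L^2-\frac12\|\bq\|_L^2$ to the pairs $(\bs+\bw,\bs)$ and $(\bw-\bu,\tw-\bu)$.

Now $\Phi_k=\Phi(\bs+\bw+\bth(k),\bw+\bth(k))$, where $\bth(k)$ is centered and independent of $(\bs,\bw)$. The cross terms have mean zero, so (\ref{eq:deg}) gives
\[
\E_\theta\Phi_k-\E_\theta\Phi(\bs+\bw,\bw)=\tfrac12\E_\theta\|\bth(k)\|_{L_++L_-}^2=\rho^{k-1}\sum_iN_i\,dV_i^2 .
\]
Hence (\ref{eq:step}) telescopes in expectation. As $\Phi_t\ge0$, we get
\begin{equation}\label{eq:s2}
\E_\theta\sum_{k=1}^tg_k\le\beta\Big[H_3+\frac{\sum_iN_i\,dV_i^2}{1-\rho}\Big].
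\end{equation}

\emph{Step 3: Sampling and label noise.} Let $F_i:=\JP-\hJ_i$, in which the regularizer cancels, and let $G_i:=\sup_{\cW}F_i-F_i(\bw^\star)$. Since $\ow_i(t)\in\cW$,
\begin{equation}\label{eq:s3}
\sum_i\Delta\JP(\ow_i(t))\le\hJ(\ow(t))-\hJ(\bv)+\sum_iG_i .
\end{equation}
Put $\mathfrak R_i:=\mathfrak R(\{(\hat\ell(y'_{i,j},\bw^\T\bx_{i,j}))_j:\bw\in\cW\})$ and $Z:=\sum_i(G_i-2\mathfrak R_i)$. By Lemma~\ref{lem}, $\E F_i(\bw)=0$ for each fixed $\bw\in\cW$, so symmetrization gives $\E Z\le0$.

Replacing one reported sample of server $i$ changes each of $\sup_\cW F_i$, $F_i(\bw^\star)$ and $\mathfrak R_i$ by at most $2Kc_1/m_i$. It therefore changes $Z$ by at most $8Kc_1/m_i$. By McDiarmid's inequality, with probability at least $1-\delta$,
\[
Z\le4Kc_1\Big(2\ln(1/\delta)\sum_i\frac1{m_i}\Big)^{1/2}.
\]
Contraction gives $\mathfrak R_i\le Kc_2\Rad_i(\cW)$. Thus $\sum_iG_i\le\Gamma$ on this event, which depends only on the reported data. Taking $\E_\theta$ in (\ref{eq:s3}) and inserting (\ref{eq:s1}) and (\ref{eq:s2}) proves (\ref{eq:main}).
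\end{proof}

The original bound follows by comparing terms.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm}, let $\rho<C<1$ and $H_1,H_2\ge0$. Then (\ref{eq:orig}) holds with probability at least $1-\delta$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\|\bet\|^2\le nR^2$ and $\hJ$ is $\hat\kappa$-strongly convex, which are the premises used in \cite{wang};
\item[(ii)] $\|\bet\|\le R$;
\item[(iii)] $\|\bet_i\|_\infty\le R$ for all $i$, and $d\le n\hat\kappa/2+1/n$.
\end{enumerate}
In cases (i) and (ii), the first two terms of (\ref{eq:orig}) can be deleted. In all cases, its last term can be halved.
\end{corollary}
\begin{proof}
The first term of (\ref{eq:orig}) is nonnegative. Each $N_i$ is a diagonal entry of $L_-$, so $N_i\le\sigma_{\max}(L_-)=2\sigma_{\max}^2(Q)$. Since $(\sum_i1/m_i)^{1/2}\le\sum_im_i^{-1/2}$, the quantity $\Gamma$ is at most half of the last term. Finally, take $\mu=\hat\kappa$ in case (i) and $\mu=\hat\kappa/n$ otherwise. Then $\|\bet\|^2/(n^2\mu)$ is at most $R^2/(n\hat\kappa)$ in cases (i) and (ii). In case (iii) it is at most $dR^2/\hat\kappa\le nR^2/2+R^2/(n\hat\kappa)$.
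\end{proof}

\begin{remark}\label{rem}
Suppose that $\bw\mapsto\ell(y,\bw^\T\bx)$ is $\Lambda$-Lipschitz on all of $\cD$, as for the logistic loss with $\|\bx\|\le\Lambda$. Then $F_i$ is $(1+K)\Lambda$-Lipschitz. The condition $\ow(t)\in\cW^n$ was used only in (\ref{eq:s3}). It can therefore be dropped if $(1+K)\Lambda\sum_i\E_\theta\,\mathrm{dist}(\ow_i(t),\cW)$ is added to the right-hand side of (\ref{eq:main}).
\end{remark}

\subsection{Comparisons and Discussions}
\textbf{What the proof removes}. The argument in \cite{wang} splits the error into six terms. It then invokes both the sublinear and the linear convergence theorems of \cite{li}, and the sensitivity lemma of \cite{chaudhuri}. Steps~1 and~2 replace all three results. They involve no dual optimum and no minimizer of $\hJ$. Consequently, the Hessian bounds, condition (\ref{eq:spec}), the prescribed $\beta$ and the restriction $\rho<C$ are unnecessary. Setting $\bet=0$ and $V_i=0$ also gives \cite[Theorem~2]{wang}.

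Step~3 uses the same three facts that underlie the uniform convergence theorem cited in \cite{wang}. That paper adds $n$ bounds, each valid with probability $1-\delta$, which by itself gives confidence only $1-n\delta$. Concentrating the sum gives the stated confidence.

\textbf{Necessity of the corrections}. Under the printed condition $\|\bet_i\|_\infty\le R$ alone, Theorem~\ref{thm} gives (\ref{eq:orig}) with $dR^2/\hat\kappa$ in place of its two terms in $R^2$. The next proposition shows that a change of this kind cannot be avoided, and that $c_2$ cannot be read as a gradient bound.

\begin{proposition}\label{prop}
Under the remaining hypotheses of \cite[Theorem~1]{wang}, inequality (\ref{eq:orig}) can fail with probability greater than $\delta$ in each of the following situations:
\begin{enumerate}
\item[(i)] $R$ is only required to satisfy $\|\bet_i\|_\infty\le R$ for all $i$, even if $d=1$;
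\item[(ii)] $c_2$ is only required to bound $\|\nabla_{\bw}\ell(y,\bw^\T\bx)\|$, even if $\bet=0$.
\end{enumerate}
Moreover, the term $\|\bet\|^2/(n^2\mu)$ in (\ref{eq:main}) cannot be multiplied by a constant smaller than $1/2$.
\end{proposition}
The examples are given in Appendix~\ref{app:prop}. They play no part in the proof of Theorem~\ref{thm}.

\section{Conclusion}\label{sec:concl}
We have derived the generalization bound of \cite{wang} directly from the ADMM update, after correcting the definitions of two constants. Strong convexity absorbs the objective noise, the message noise adds its degree-weighted variance to a telescoping sum, and the label noise multiplies the statistical error by $K$. The resulting bound requires no spectral condition and no tuning of the penalty parameter.

\appendices
\section{Proof of Lemma~\ref{lem}}\label{app:lem}
By the definition of $\hat\ell$,
\[
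\E_{y'}\hat\ell(y',z)=\frac{e^\epsilon\hat\ell(y,z)+\hat\ell(-y,z)}{e^\epsilon+1}
=\frac{(e^{2\epsilon}-1)\,\ell(y,z)}{(e^\epsilon+1)(e^\epsilon-1)}=\ell(y,z).
\]
The two coefficients in the definition of $\hat\ell$ have absolute values that sum to $K$, which gives the constants $Kc_1$ and $Kc_2$. The coefficients themselves sum to $1$, so by Assumption~\ref{as:loss}, $\hat\ell$ and $\ell$ have the same Hessian in $\bw$. Hence $\hat\ell$ is convex in $\bw$, and $\hJ_i$ inherits the modulus $a\kappa/n$ from $\frac anN$.\hfill$\square$

\section{Proof of Proposition~\ref{prop}}\label{app:prop}
Both examples use the complete graph on $n=100$ servers, with
\[
\ell(y,z)=-yz,\qquad N(\bw)=\tfrac12\|\bw\|^2,\qquad a=10^{-3},\qquad\delta=\tfrac12,
\]
and any fixed $\epsilon>0$. Thus $\kappa=\varrho=1$. The loss has zero Hessian, so we may take $c_3=a/n$. We have $\sigma_{\min}^2(Q)=50$ and $\chi=(198/98)^2<4.1$. With $\lambda_1=2$ we get $\varphi=25/(2a+\chi)>6$, so (\ref{eq:spec}) holds for $b=1/4$. Fix $\beta$, $C$, $H_2$ and $\rho$ as prescribed in \cite{wang}. Take $\cD=\mathbb R^d$, $V_i=0$ and $\bs(0)=\bw(0)$. The vector $\bw(0)$ will have equal blocks, so $\bga(0)=0$.

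(i) Let $d=1$, $\bx\equiv0$, $\cW=[-2/a,2/a]$ and $\bet_i=R=1$. Then $\bw^\star=0$ and $\Rad_i(\cW)=0$. We may take $c_2=1$ and any $c_1>0$. Every $\tJ_i$ is minimized at $-1/a$, so the iterates stay at this point if $\bw_i(0)=-1/a$. For all $t$, the left-hand side of (\ref{eq:orig}) equals
\[
n\cdot\frac a{2n}\cdot\frac1{a^2}=500 .
\]
Its two terms in $R^2$ sum to $50+10=60$. The other terms sum to less than $1$ when $c_1$ is small and $t$ is large. Hence (\ref{eq:orig}) fails with probability one. Also, $\|\bet\|^2/(n^2\mu)=1000$ for $\mu=a/n$, which proves the last assertion of the proposition.

(ii) Let $\bet=0$, $R=0$, $m_i=m$ and $\bw(0)=0$. Let $\bx$ be $\lambda>0$ times a uniformly chosen standard basis vector of $\mathbb R^d$, and let $y$ be an independent uniform sign. Then
\[
\JP(\bw)=\frac a{2n}\|\bw\|^2,\qquad\hat\ell(y',z)=-Ky'z,\qquad\|\nabla_\bw\ell\|=\lambda .
\]
Given $m$, choose $d$ so large that the $nm$ feature vectors are distinct with probability greater than $1/2$. We work on this event.

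The iteration is linear and acts on each coordinate separately. Coordinates that occur in no sample remain zero. The coordinate of sample $(i,j)$ evolves as $y'_{i,j}K\lambda/m$ times the ADMM sequence, started at zero, for the scalar objectives
\[
\frac a{2n}w_l^2-\mathbf 1_{\{l=i\}}w_l,\qquad l=1,\dots,n.
\]
For smooth, strongly convex objectives on a connected graph, noiseless ADMM converges to the consensus minimizer \cite[Theorem~1]{shi}. Here that minimizer is $1/a$. In particular, the scalar sequences are bounded by a constant $B$ that does not depend on $\lambda$, $m$ or $d$.

The class $\cW:=[-BK\lambda/m,\,BK\lambda/m]^d$ therefore contains all iterates and their limit. For this class, $\bw^\star=0$, we may take $c_1=BK\lambda^2/m$, and $\Rad_i(\cW)\le c_1$. As $t\to\infty$, the left-hand side of (\ref{eq:orig}) tends to
\[
n\cdot\frac a{2n}\cdot nm\Big(\frac{K\lambda}{am}\Big)^2=\frac{nKc_1}{2aB}.
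\]
With $c_2=\lambda$, the limit of the right-hand side is at most $4nKc_1\big(\lambda+2\sqrt{2\ln(8)/m}\big)$. This is strictly smaller when $\lambda$ is small and $m$ is large. There are finitely many data sets, so a single $t$ violates (\ref{eq:orig}) on the whole event.

In both examples the iterates are the same for $\cD=\cW$. For either choice of $\cD$ and fixed $t$, both sides of (\ref{eq:orig}) are continuous in the $V_i$. The violations therefore persist for small $V_i>0$.\hfill$\square$

\end{document}
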